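\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Oracle}{\textnormal{\texttt{Oracle}}}
\newcommand{\inside}{\textnormal{\textsc{inside}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}

\title{The Sample Complexity of Stackelberg Games:\\ A Short Deterministic Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a \emph{Stackelberg game} (SG), a leader who does not know the follower's payoffs can learn an optimal commitment by observing best responses.
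Bacchiocchi, Bollini, Castiglioni, Marchesi, and Gatti proved that $\widetilde{\cO}\big(n^2\big(m^7L\log(1/\zeta)+\binom{m+n}{m}\big)\big)$ samples suffice with probability $1-\zeta$, where the leader has $m$ actions, the follower has $n$, and payoffs have $L$ bits.
We give a proof of about one page, which yields a stronger statement: a \emph{deterministic} algorithm needs at most $n^2(4mL+1)+2n\binom{m+n}{m}$ samples.
The idea is that only finitely many hyperplanes can separate two best-response regions, and a generic segment crosses them one at a time.
A single binary search over the crossings therefore identifies an entire hyperplane.
The proof involves no probability and no estimate of distances, volumes, or precision.
\end{abstract}

\section{Introduction}

Commitment is valuable to a player who can predict how others react to it.
In a \emph{Stackelberg game} (SG), a \emph{leader} announces a mixed strategy and a \emph{follower} answers with a best response.
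If all payoffs are known, linear programming finds an optimal announcement~\citep{Conitzer2006}.
Otherwise, the leader has to try out strategies and watch the answers.
The number of trials needed is the \emph{sample complexity} of the problem.

\citet{Letchford2009} and \citet{Peng2019} bounded this quantity under non-degeneracy assumptions, and the latter also showed that it cannot be polynomial in both players' numbers of actions.
\citet{Bacchiocchi2024} removed the assumptions.
Their main result (Theorem~4.3 there) gives an algorithm that, for any $\zeta\in(0,1)$, finds an optimal commitment with probability at least $1-\zeta$ from
\begin{equation}\label{eq:old}
\widetilde{\cO}\left(n^2\left(m^7L\log(1/\zeta)+\binom{m+n}{m}\right)\right)
\end{equation}
samples.
Here $m$ and $n$ count the actions of the leader and of the follower, and $L$ bounds the bit-complexity of the follower's payoffs.
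Later works adapt the same procedure and inherit its $m^7$ term~\citep{Persuasion2024,Bollini2026}, and we know of no other proof of~\eqref{eq:old}.

In this paper, we give a short one.
We keep the outer loop of \citet{Bacchiocchi2024} but replace its subroutines, so what we re-prove is their guarantee, for a simpler algorithm.
This algorithm never fails and takes at most
\[
n^2(4mL+1)+2n\binom{m+n}{m}
\]
samples (Theorem~\ref{thm:main}), which gives~\eqref{eq:old} for all $\zeta$ at once.\footnote{As usual, the factor $\log(1/\zeta)$ in~\eqref{eq:old} is read as being at least $1$.}
The complete proof is Appendix~\ref{app:proofs}, and it relies only on elementary facts about polytopes.
We also recover the two supplementary results of \citet{Bacchiocchi2024}: polynomial running time for fixed $m$ or $n$, by a variant whose sample complexity is still within~\eqref{eq:old}, and the extension to equivalent follower's actions.

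\section{Preliminaries}\label{sec:prelim}

The leader's strategies form the simplex $\Delta_m\coloneqq\{p\in\mathbb{R}^m_{+}\mid\sum_i p_i=1\}$.
Each follower's action $j\in\{1,\dots,n\}$ comes with two vectors $f_j,\ell_j\in(\mathbb{Q}\cap[0,1])^m$.
When $j$ is played against $p$, the follower earns $\ip{f_j}{p}$ and the leader earns $\ip{\ell_j}{p}$.
A \emph{best response} to $p$ is an action maximizing $\ip{f_j}{p}$.
Among the best responses, the follower plays one maximizing $\ip{\ell_j}{p}$, which we denote by $\Oracle(p)$.
An \emph{optimal commitment} is a maximizer over $\Delta_m$ of $u(p)\coloneqq\ip{\ell_{\Oracle(p)}}{p}$.

As in the main theorem of \citet{Bacchiocchi2024}, the vectors $f_j$ are taken to be distinct (see Appendix~\ref{app:equiv} otherwise).
For $k\ne j$, the vector $w_{jk}\coloneqq f_j-f_k$ is the normal of the \emph{separating hyperplane} between $j$ and $k$.
The \emph{best-response region} of $j$ is the polytope
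\[
\cP_j\coloneqq\{p\in\Delta_m\mid \ip{w_{jk}}{p}\ge0\ \text{ for all }k\neq j\}.
\]
For every $p\in\Delta_m$, the definitions give
\begin{equation}\label{eq:oracle}
\ip{w_{jk}}{p}>0\ \text{ for all }k\ne j
\quad\Longrightarrow\quad \Oracle(p)=j
\quad\Longrightarrow\quad p\in\cP_j .
\end{equation}
We write $V(\cP)$ for the vertex set of a polytope $\cP$.
A vertex of $\cP_j$ is determined by $m-1$ tight inequalities out of $m+n-1$, so $|V(\cP_j)|\le\binom{m+n-1}{m-1}\le\binom{m+n}{m}$.

\paragraph{Learning from best responses}
The leader knows the vectors $\ell_j$ and the bound $L$, but not the vectors $f_j$.
A \emph{sample} is one evaluation of $\Oracle$ at a rational strategy chosen by the leader.
In particular, one sample reveals $u(p)$.

\paragraph{On the bit-complexity of payoffs}
The \emph{bit-complexity} of a fraction is the total number of bits of its numerator and denominator, and that of a vector is the maximum over its entries.
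A payoff of bit-complexity at most $L$ has numerator and denominator below $2^L$.
Thus, all the vectors $f_j$ lie in a known set $F\subseteq(\mathbb{Q}\cap[0,1])^m$ with $|F|\le2^{2mL}$.
This count is the only use of $L$ in the proof of Theorem~\ref{thm:main}.

\section{The state-of-the-art proof}\label{sec:sota}

We first recall the approach of \citet{Bacchiocchi2024}, in order to make clear which parts we keep and which we remove.

\subsection{Outline of the algorithm by \citet{Bacchiocchi2024}}

The algorithm learns one region at a time.
It draws a random point outside the regions already known, observes the response $j$, and starts from the \emph{upper bound} $\cU_j=\Delta_m$ on $\cP_j$.
It then tests each vertex of $\cU_j$ by querying a point very close to it.
Whenever a test fails, a new separating hyperplane is computed and $\cU_j$ is cut.
When all the tests succeed, $\cU_j=\cP_j$ and the action $j$ is called \emph{closed}.

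A hyperplane is computed by interpolation.
A binary search along a random segment finds one point on it exactly.
Around that point, the algorithm places $2m$ further points in random directions.
Then $m-1$ more binary searches, between pairs of these, produce enough points to span the hyperplane.

\subsection{Where the length of the analysis comes from}

Interpolation imposes many requirements.
The first point must lie on a single hyperplane.
The points around it must stay in the simplex, avoid all other regions, and satisfy linear-independence conditions.
Each binary search must run to a precision dictated by the bit-complexity of its endpoints, which grows from one stage to the next.
Finally, random points have finitely many bits, so the probability of a degenerate choice must be bounded, which is done through the cube-slicing theorem of \citet{Ball1986}.
Altogether, the analysis takes nine lemmas.

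We do not interpolate, because the first point already determines the hyperplane if the segment is generic.
Moreover, we search for that point by its \emph{rank} in a finite list, so the cost of the search does not depend on the bit-complexity of the endpoints.
We can then afford to avoid all the degeneracies of all possible games simultaneously, and randomness has no further role.
Of the nine lemmas, we retain only the one saying that some vertex is optimal, which we prove again in a few lines.

\section{Learning an optimal commitment with one search per hyperplane}\label{sec:algo}

Our algorithm relies on two finite sets, both known before any sample is taken.
The set of \emph{candidate normals} is
\[
\cW\coloneqq\{f-f'\mid f,f'\in F,\ f\ne f'\}.
\]
It contains every $w_{jk}$, and $|\cW|\le2^{4mL}$.
The set $\cV$ of \emph{candidate vertices} consists of the vertices of all the polytopes $\{p\in\Delta_m\mid\ip{w}{p}\ge0\text{ for all }w\in S\}$ with $S\subseteq\cW$.
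Its elements are rational, and its size will not matter.

\begin{definition}\label{def:generic}
A point $x\in\Delta_m$ is \emph{generic} if $\ip{z}{x}\neq0$ for every nonzero vector $z$ in the finite set
\[
\cW\ \cup\ \big\{\ip{w'}{v}\,w-\ip{w}{v}\,w'\ \big|\ w,w'\in\cW,\ v\in\cV\big\}.
\]
\end{definition}

Geometrically, $x$ lies on no candidate hyperplane, and the open segment from $x$ to a candidate vertex never crosses two different candidate hyperplanes at the same point.

Section~\ref{sec:main} presents the main procedure, \texttt{Learn-Commitment}.
Section~\ref{sec:separate} presents \texttt{Separate}, which tests a vertex and, if necessary, finds a hyperplane cutting it off.
Section~\ref{sec:generic} presents \texttt{Generic-Point}, which supplies the starting points.

\subsection{\texttt{Learn-Commitment}}\label{sec:main}

Algorithm~\ref{alg:main} follows the outer loop described in Section~\ref{sec:sota}.
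One generic point $x$ serves for all the tests concerning an action $j$.
The call $\texttt{Separate}(j,x,v)$ either reports that $v\in\cP_j$ or returns an inequality of $\cP_j$ that $v$ violates.
Vertices that pass the test are stored in a set $S_j$ and are not tested again for that action.

\begin{algorithm}[ht]
\caption{\texttt{Learn-Commitment}}\label{alg:main}
\begin{algorithmic}[1]
\State $\cC\gets\varnothing$ \Comment{Closed actions}
\While{$\bigcup_{k\in\cC}\cU_k\ne\Delta_m$}
  \State $x\gets\texttt{Generic-Point}\big(\Delta_m\setminus\bigcup_{k\in\cC}\cU_k\big)$
  \State $j\gets\Oracle(x)$;\quad $\cU_j\gets\Delta_m$;\quad $S_j\gets\varnothing$
  \While{there is a vertex $v\in V(\cU_j)\setminus S_j$}
    \State $w\gets\texttt{Separate}(j,x,v)$
    \If{$w=\inside$}
      \State $S_j\gets S_j\cup\{v\}$ \Comment{Accept $v$}
    \Else
      \State $\cU_j\gets\{p\in\cU_j\mid\ip{w}{p}\ge0\}$ \Comment{Cut off $v$}
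    \EndIf
  \EndWhile
  \State $\cC\gets\cC\cup\{j\}$
\EndWhile
\State Query every $v\in\bigcup_{j\in\cC}V(\cU_j)$ and \textbf{return} one maximizing $u(v)$\label{line:final}
\end{algorithmic}
\end{algorithm}

Regions of zero volume are never learned, although the response to an optimal commitment may have such a region.
Tie-breaking in favor of the leader makes this harmless, as the following version of Lemma~4.2 of \citet{Bacchiocchi2024} shows.

\begin{lemma}\label{lem:vertex}
Suppose that the regions $\cP_j$ with $j\in\cC$ cover $\Delta_m$.
Then, for every $p\in\Delta_m$, some $v\in\bigcup_{j\in\cC}V(\cP_j)$ satisfies $u(v)\ge u(p)$.
\end{lemma}

Together with the guarantees of the two subroutines (Lemmas~\ref{lem:separate} and~\ref{lem:generic} below), this yields the main result.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is deterministic, and it returns an optimal commitment after at most $n^2(4mL+1)+2n\binom{m+n}{m}$ samples.
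\end{theorem}

The subroutines below enumerate $\cW$, which costs no samples but takes exponential time.
Appendix~\ref{app:time} avoids the enumeration, at the price of $\cO(m^3L)$ samples per hyperplane in place of $4mL+1$.

\subsection{\texttt{Separate}}\label{sec:separate}

Given a generic point $x$ and a candidate vertex $v$, we parametrize the segment from $x$ towards $v$ by
\[
p(t)\coloneqq\frac{x+tv}{1+t}\in\Delta_m,\qquad t\ge0 .
\]
If $w\in\cW$ satisfies $\ip{w}{x}>0>\ip{w}{v}$, then $\ip{w}{p(t)}$ turns from positive to negative at the \emph{crossing time}
\[
t(w)\coloneqq-\frac{\ip{w}{x}}{\ip{w}{v}}.
\]
The segment can leave $\cP_j$ only at one of these times.
Algorithm~\ref{alg:separate} uses one sample, taken after the last crossing time, to decide whether it leaves at all.
If it does, a binary search finds the exit time, and genericity ensures that only one candidate hyperplane is crossed then.

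\begin{algorithm}[ht]
\caption{\texttt{Separate}}\label{alg:separate}
\begin{algorithmic}[1]
\Require An action $j$, a rational generic point $x$ with $\Oracle(x)=j$, and $v\in\cV$
\State Sort the set $\{t(w)\mid w\in\cW,\ \ip{w}{x}>0>\ip{w}{v}\}$ as $t_1<\dots<t_r$, and let $t_0\coloneqq0$
\If{$\Oracle(p(t_r+1))=j$} \textbf{return} \inside\label{line:test}
\EndIf
\State $a\gets1$;\quad $b\gets r$
\While{$a<b$}
  \State $i\gets\lfloor(a+b)/2\rfloor$;\quad $t\gets(t_i+t_{i+1})/2$
  \State \textbf{if} $\Oracle(p(t))=j$ \textbf{then} $a\gets i+1$ \textbf{else} $b\gets i$
\EndWhile
\State \textbf{return} any $w\in\cW$ with $\ip{w}{x}>0>\ip{w}{v}$ and $t(w)=t_a$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:separate}
Let $x$ be a rational generic point with $\Oracle(x)=j$, and let $v\in\cV$.
If $v\in\cP_j$, then Algorithm~\ref{alg:separate} returns \inside{} after one sample.
Otherwise, after at most $4mL+1$ samples, it returns a positive multiple of some $w_{jk}$ with $\ip{w_{jk}}{v}<0$.
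\end{lemma}

\subsection{\texttt{Generic-Point}}\label{sec:generic}

Given a set $X\subseteq\Delta_m$, this procedure goes through the rational points of $\Delta_m$ in a fixed order and returns the first one that is generic and lies in $X$.
It takes no samples, since Definition~\ref{def:generic} does not involve the unknown payoffs.
The next lemma ensures that it halts.

\begin{lemma}\label{lem:generic}
Every nonempty set $X\subseteq\Delta_m$ that is open relative to $\Delta_m$ contains a rational generic point.
\end{lemma}

\appendix

\section*{Appendix}

There are four appendices, and Theorem~\ref{thm:main} depends only on the second.
\begin{itemize}
\item Appendix~\ref{app:related} credits the earlier work on which we draw.
\item Appendix~\ref{app:proofs} proves the statements of Section~\ref{sec:algo}.
\item Appendix~\ref{app:time} gives the time-efficient variant.
\item Appendix~\ref{app:equiv} allows several actions with the same follower's payoffs.
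\end{itemize}

\section{Related Works}\label{app:related}

\paragraph{Learning in Stackelberg games}
Learning separating hyperplanes by binary search is due to \citet{Letchford2009}, and \citet{Peng2019} added the inspection of the vertices of upper bounds.
From \citet{Bacchiocchi2024} we take three ideas: closing one action at a time, testing a vertex through a point on the segment that joins it to an interior point, and Lemma~\ref{lem:vertex}.
All three works recover a hyperplane from several points on it.
Our contribution is to replace that step by Definition~\ref{def:generic} and Lemma~\ref{lem:separate}.
\citet{Goldberg2018} learn best-response partitions \emph{approximately}, with polynomially many queries when either the dimension or the number of regions is fixed.

\paragraph{Learning polytopes from queries}
The closest work outside game theory is by \citet{Goldberg2000}.
They learn a single rational polytope from membership queries and an interior point, treating the precision of the queries as a resource, and they relate this task to vertex enumeration.
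Shooting a ray to discover a new facet is a familiar device in geometric probing~\citep{Dobkin1990} and in redundancy removal~\citep{Clarkson1994}.
\citet{Lee2017} use exit points of rays to obtain approximate separation from membership in general convex bodies.
Paying the logarithm of the number of candidates is the halving principle of exact learning~\citep{Littlestone1988,Hegedus1995}.
Finally, Appendix~\ref{app:time} uses the lexicographic perturbation of \citet{Charnes1952}, and it reads several coefficients off one number in the manner of Kronecker substitution.

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proofs for \texttt{Learn-Commitment}}

\begin{proof}[Proof of Lemma~\ref{lem:vertex}]
Let $k\coloneqq\Oracle(p)$ and choose $j\in\cC$ with $p\in\cP_j$.
Write $p=\sum_h\lambda_hv^h$ as a convex combination of vertices of $\cP_j$ with all $\lambda_h>0$.
The numbers $\ip{f_j-f_k}{v^h}$ are nonnegative.
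Their weighted average $\ip{f_j-f_k}{p}$ is zero, since both $j$ and $k$ are best responses to $p$.
Hence they all vanish, and $k$ is a best response to each $v^h$.
By the tie-breaking rule, $u(v^h)\ge\ip{\ell_k}{v^h}$.
Therefore $\sum_h\lambda_hu(v^h)\ge\ip{\ell_k}{p}=u(p)$, and some $v^h$ has $u(v^h)\ge u(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction that $\cU_k=\cP_k$ for all $k\in\cC$.
Consider an iteration of the outer loop.
The uncovered part of $\Delta_m$ is nonempty and relatively open, so $x$ exists by Lemma~\ref{lem:generic}.
Since $x$ is uncovered and $x\in\cP_j$ by~\eqref{eq:oracle}, we have $j\notin\cC$.

Throughout the inner loop, $\cU_j$ is cut out of $\Delta_m$ by some of the $n-1$ inequalities $\ip{w_{jk}}{p}\ge0$.
Indeed, this holds initially, and as long as it holds we have $V(\cU_j)\subseteq\cV$, so Lemma~\ref{lem:separate} applies and preserves it.
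In particular, $\cP_j\subseteq\cU_j$.
The calls to \texttt{Separate} are of two kinds.
\begin{itemize}
\item A call that cuts off $v$ adds an inequality violated by $v\in\cU_j$, hence a new one.
There are at most $n-1$ such calls, each taking at most $4mL+1$ samples.
\item A call that accepts $v$ has found a point of $\cP_j$ that is extreme in $\cU_j\supseteq\cP_j$, hence a vertex of $\cP_j$.
No vertex is accepted twice, so there are at most $\binom{m+n}{m}$ such calls, each taking one sample.
\end{itemize}
Thus the inner loop ends.
At that time all the vertices of $\cU_j$ lie in $\cP_j$, so $\cU_j=\cP_j$ by convexity.
This completes the induction.

Each outer iteration closes a new action, so after at most $n$ of them the regions $\cP_j$ with $j\in\cC$ cover $\Delta_m$.
By Lemma~\ref{lem:vertex}, Line~\ref{line:final} returns an optimal commitment, and it takes at most $n\binom{m+n}{m}$ samples.
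The total number of samples is at most
\[
n\left(1+(n-1)(4mL+1)+\binom{m+n}{m}\right)+n\binom{m+n}{m}
\le n^2(4mL+1)+2n\binom{m+n}{m}.\qedhere
\]
\end{proof}

\subsection{Proof for \texttt{Separate}}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
Since $x$ lies in $\cP_j$ and is generic, $\ip{w_{jk}}{x}>0$ for all $k\ne j$.
Define the exit time
\[
\tau\coloneqq\min\{t(w_{jk})\mid k\ne j,\ \ip{w_{jk}}{v}<0\},\qquad\text{with }\min\varnothing\coloneqq\infty .
\]
Then $\tau=\infty$ if $v\in\cP_j$, and $\tau\in\{t_1,\dots,t_r\}$ otherwise.
For $0\le t<\tau$ all the numbers $\ip{w_{jk}}{x+tv}$ are positive, while for $t>\tau$ one of them is negative.
By~\eqref{eq:oracle},
\begin{equation}\label{eq:threshold}
\Oracle(p(t))=j\ \text{ if }t<\tau,\qquad\qquad \Oracle(p(t))\ne j\ \text{ if }t>\tau .
\end{equation}
Hence Line~\ref{line:test} returns \inside{} exactly when $v\in\cP_j$.
Otherwise, by~\eqref{eq:threshold}, the binary search maintains $t_a\le\tau\le t_b$, and it ends with $t_a=\tau$ after at most $\lceil\log_2r\rceil\le4mL$ further samples.

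Let $w$ be the output, and let $w'=w_{jk}$ attain the minimum defining $\tau$.
The equality $t(w)=t(w')$ says that $x$ is orthogonal to $\ip{w'}{v}\,w-\ip{w}{v}\,w'$.
As $x$ is generic, this vector is zero.
Both $\ip{w}{v}$ and $\ip{w'}{v}$ are negative, so $w$ is a positive multiple of $w_{jk}$.
\end{proof}

\subsection{Proof for \texttt{Generic-Point}}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Since $\Delta_m$ spans $\mathbb{R}^m$, for each $z\ne0$ the equation $\ip{z}{x}=0$ defines a proper (possibly empty) affine subspace of the affine hull of $\Delta_m$.
Removing finitely many such subspaces from $X$ leaves a nonempty relatively open set, and rational points are dense in $\Delta_m$.
\end{proof}

\section{On the Running Time}\label{app:time}

For an explicit choice of the generic point, the normal of the hyperplane can be read off the exit time $\tau$, with no need to list the candidates.
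Besides linear programming, we use the following standard consequence of continued fractions~\citep[Chapter~6]{Schrijver1986}.
Given a rational $\alpha$ and a positive integer $Q$, at most one fraction with denominator at most $Q$ lies at distance less than $1/(2Q^2)$ from $\alpha$, and if it exists it can be found in polynomial time.

\begin{theorem}\label{thm:time}
A deterministic variant of Algorithm~\ref{alg:main} returns an optimal commitment after $\cO\big(n^2m^3L+n\binom{m+n}{m}\big)$ samples, each at a strategy of bit-complexity $\cO(m^3L)$.
Its running time is polynomial when $m$ or $n$ is fixed.
\end{theorem}

\begin{proof}
Let a nonzero vector $y\ge0$ stand for the strategy $y/\|y\|_1$, so that $p(t)$ is simply $x+tv$.
Genericity and the proof of~\eqref{eq:threshold} are unaffected by positive rescalings of $x$, $v$, and the normals.
Put
\[
N\coloneqq2^{2mL},\qquad M\coloneqq m!\,N^m,\qquad Q\coloneqq mNM,\qquad\varepsilon\coloneqq1/(8Q^3),
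\]
and note that $\log Q=\cO(m^2L)$.
By clearing denominators, we represent candidate normals by integer vectors with entries of absolute value at most $N$.
By Cramer's rule, we represent candidate vertices by integer vectors with entries at most $M$.
The vertices of $\cU_j$ are listed by solving at most $\binom{m+n}{m}$ linear systems.
It remains to implement the test of the outer loop and the two subroutines.

\emph{The test of the outer loop.}
The $s\le n^2$ hyperplanes found so far divide the open positive orthant into at most $\sum_{i\le m}\binom{s}{i}\le\min\{2^s,(s+1)^m\}$ open cells.
We list the cells by inserting the hyperplanes one at a time and checking nonemptiness by linear programming.
For each $k\in\cC$, a cell is either contained in the cone over $\cU_k$ or disjoint from it, and its sign pattern tells which.
Since the uncovered set is open, it is nonempty exactly when some cell is uncovered.

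\emph{The generic point.}
Take an uncovered cell.
Replace each of its strict inequalities ``$>0$'', including those of the orthant, by ``$\ge1$'', and compute a vertex of the resulting polyhedron.
By Cramer's rule, a positive multiple $y$ of this vertex is an integer point of the cell with entries at most $M$.
Set
\[
x\coloneqq y+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m).
\]
Let $z\neq0$ be an integer vector with $\|z\|_\infty\le2Q^2$, as are all the nonzero vectors in Definition~\ref{def:generic} after our rescaling.
Since $2Q^2\varepsilon/(1-\varepsilon)<1$, the number $\ip{z}{x}=\ip{z}{y}+\sum_iz_i\varepsilon^i$ has the sign of the first nonzero integer among $\ip{z}{y},z_1,\dots,z_m$.
Hence $x$ is generic and lies in the same cell as $y$.

\emph{The separating hyperplane.}
Suppose that $\tau$ is finite.
Let $w$ be the integer normal attaining it, and let $d\coloneqq-\ip{w}{v}\in\{1,\dots,Q\}$.
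Then
\[
\tau=c_0+c_1\varepsilon+\dots+c_m\varepsilon^m,\qquad\text{where }c_0\coloneqq\ip{w}{y}/d\ \text{ and }\ (c_1,\dots,c_m)\coloneqq w/d .
\]
Each $c_i$ has denominator and absolute value at most $Q$.
In particular, a finite $\tau$ is below $2Q$, so one sample at $t=2Q$ decides whether $v\in\cP_j$.
If $v\notin\cP_j$, we bisect $[0,2Q]$.
By~\eqref{eq:threshold}, the answer $j$ implies $t\le\tau$, and any other answer implies $t\ge\tau$.
After $\cO(m\log Q)=\cO(m^3L)$ samples, we have a rational $\tilde\tau$ with $|\tilde\tau-\tau|\le\varepsilon^{m+1}$.
For $i=0,\dots,m$,
\[
\Big|\varepsilon^{-i}\Big(\tilde\tau-\sum_{h<i}c_h\varepsilon^h\Big)-c_i\Big|\le2Q\varepsilon+\varepsilon<\frac1{2Q^2}.
\]
Continued fractions therefore give $c_0,c_1,\dots,c_m$ in turn.
We return $(c_1,\dots,c_m)$, scaled by a positive factor to have coprime integer entries.

Thus Lemma~\ref{lem:separate} holds for the new subroutine with $\cO(m^3L)$ in place of $4mL+1$, and the proof of Theorem~\ref{thm:main} applies.
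All the queried strategies have bit-complexity $\cO(m\log Q)$, and every step takes polynomial time when $m$ or $n$ is fixed.
\end{proof}

\section{Extension to Equivalent Follower's Actions}\label{app:equiv}

We now allow $f_j=f_k$ for some $j\ne k$.
Following Appendix~F of \citet{Bacchiocchi2024}, we let $L$ bound the bit-complexity of both players' payoffs, and we separate such actions by the leader's payoffs.
Actions that coincide for \emph{both} players are regarded as a single action, which the follower always reports under the same name.

\begin{theorem}
In this setting, Theorems~\ref{thm:main} and~\ref{thm:time} hold with the same algorithms and the same bounds.
\end{theorem}

\begin{proof}
Whenever $f_j=f_k$ with $j\neq k$, redefine $w_{jk}\coloneqq\ell_j-\ell_k$, and define the regions $\cP_j$ from these normals as before.
We still have $w_{jk}\in\cW$ and $w_{kj}=-w_{jk}$, and $j$ is still a best response throughout $\cP_j$.
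The second implication in~\eqref{eq:oracle} holds by the tie-breaking rule.
The first follows from the second, since $\Oracle(p)=k\ne j$ gives $\ip{w_{jk}}{p}=-\ip{w_{kj}}{p}\le0$.
The proofs use no other property of the normals or of the regions.
\end{proof}

\end{document}
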